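\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\gauss}{\mathrm{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nustar}{\nu^{\star}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Aq}{\mathsf{A}_q}
\newcommand{\reg}{\mathsf{R}}

\title{Diffusion Flow Matching: Polynomial-Size Drifts\\ for Every Efficiently Samplable Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

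\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for Diffusion Flow Matching (DFM) assume that a network approximates the mimicking drift. For score-based models, this assumption can fail for all polynomial-size networks even when the target is easy to sample. We show that the freedom to choose the coupling removes this obstruction. Take any law on strings over a fixed alphabet that a small circuit can sample, and add a small Gaussian noise. We construct a coupling with the standard Gaussian prior, in the same dimension, whose mimicking drift is approximated by a polynomial-size circuit. The volatility is inverse polynomial, and the Euler--Maruyama sampler converges in Kullback--Leibler divergence in polynomially many steps, without early stopping. For data of arbitrary precision we obtain a similar result with an anisotropic Gaussian prior. Conversely, if one-way permutations exist, there is one binary target for which the independent, minibatch, optimal transport and Schr\"odinger bridge couplings all have intractable drifts at every volatility, and which no flow with a tractable likelihood approximates. DFM is then superpolynomially more expressive than both score-based models and invertible flows.
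\end{abstract}

\section{Introduction}

A generative model turns samples from a simple prior into samples from a data distribution. Continuous-time models do this by solving a differential equation whose coefficients are learned by regression. Score-based generative models (SGMs) reverse a Gaussian noising process \cite{song21}. Flow Matching (FM) draws a pair of points from a coupling of the prior and the target, and interpolates between them \cite{lipman,albergo}. Diffusion Flow Matching (DFM) joins the two points by a Brownian bridge and learns the drift of the Markovian projection of the resulting process \cite{peluchetti,gcd24}.

The convergence theory of DFM has advanced quickly. For a general coupling with an integrable score, Gentiloni Silveri, Durmus and Conforti \cite{gdc26} bound the Kullback--Leibler (KL) error by a drift-approximation term plus a discretization term of order $hd^3$, where $h$ is the step size. Such a bound gives an efficient sampler only if a network of reasonable size can make the first term small.

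This is a real restriction. Under standard hardness assumptions, some distributions are easy to sample and yet have scores that cannot be computed efficiently \cite{chen23,montanari}. Small drifts that sample them correctly may exist, but those drifts do not minimize the training loss, and the convergence theory does not apply to them.

In DFM the regression target depends on the coupling, which the user chooses. Couplings have mostly been studied as a way to straighten paths and reduce variance \cite{pooladian,tong,shi}. We ask whether they also change \emph{which distributions} have a tractable regression target. They do: with a suitable coupling, it is enough that the target can be sampled efficiently.

\paragraph*{Our contribution}
\begin{enumerate}
\item[(1)] \textbf{Polynomial-size drifts.} These results use no hardness assumption.
\begin{itemize}
\item \textbf{Standard prior, without early stopping.} Theorem~\ref{thm:main} covers every efficiently samplable law over a fixed alphabet, smoothed by a small Gaussian. It gives a coupling with $\gauss(0,\Id)$ whose drift has a polynomial-size approximation, and a KL guarantee for the resulting sampler. No coordinates are added, and all noise levels can be inverse polynomial.
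\item \textbf{Arbitrary precision, with early stopping.} Theorem~\ref{thm:fine} makes the cost polynomial in the alphabet size as well, using an anisotropic Gaussian prior that does not depend on the target. This gives Wasserstein guarantees for continuous data.
\end{itemize}
\item[(2)] \textbf{Lower bounds.} These results assume one-way permutations and concern a single target covered by Theorem~\ref{thm:main}.
\begin{itemize}
\item \textbf{The usual couplings fail.} Theorem~\ref{thm:hard} rules out polynomial-size drifts for the independent, minibatch, optimal transport and Schr\"odinger bridge couplings, at every volatility.
\item \textbf{Invertible flows fail.} Proposition~\ref{prop:flow} rules out every model with a tractable likelihood, however it is trained.
\end{itemize}
\end{enumerate}
These are statements about what DFM can represent. Our couplings are built from a sampler for the target, and we do not show how to find them from data.

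\paragraph{Notation}
We write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, and $\KL$, $\TV$, $\mathscr W_2$ for the KL divergence and the total variation and Wasserstein distances. A law is identified with its density when it has one. We write $\varphi_v$ for the density of $\gauss(0,v)$ on $\R$ and $\Phi$ for the standard normal distribution function. The letter $Z$ denotes an independent standard Gaussian. The Euclidean norm is $\|\cdot\|$, and $\|U\|_p=(\E\|U\|^p)^{1/p}$ for a random vector $U$. The constant $C$ and the constants in $\lesssim$ are universal, while $C_q$ depends only on $q$.

\section{Diffusion Flow Matching}

\paragraph{Markovian projection.}
Fix a prior $\mu$ and a target $\nustar$ on $\R^d$, a coupling $\pi\in\Pi(\mu,\nustar)$, and a volatility $\sigma>0$. Let $(X_0,X_1)\sim\pi$, and let $\mathbb B$ be an independent standard Brownian bridge. The stochastic interpolant and the mimicking drift are
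\begin{equation}\label{eq:interpolant}
X_t=(1-t)X_0+tX_1+\sqrt2\,\sigma\,\mathbb B_t,
\qquad
\beta^\pi_t(x)=\E\Big[\frac{X_1-X_t}{1-t}\,\Big|\,X_t=x\Big].
\end{equation}
The Markovian projection is the diffusion started from $\mu$ with drift $\beta^\pi$ and noise $\sqrt2\sigma\,\mathrm dW_t$. It has the same time marginals as the interpolant \cite{gcd24}.

\paragraph{Approximation of the Markovian projection.}
Least-squares regression produces an approximation $s$ of $\beta^\pi$. Its normalized excess loss at time $t$ is
\[
\err_t(s,\pi)=\sigma^{-2}\,\E\|s(t,X_t)-\beta^\pi_t(X_t)\|^2 .
\]
With $h=1/N$ and $t_k=kh$, samples are generated by the Euler--Maruyama scheme
\begin{equation}\label{eq:euler}
X^s_0\sim\mu,\qquad X^s_{t_{k+1}}=X^s_{t_k}+h\,s(t_k,X^s_{t_k})+\sigma\sqrt{2h}\,Z_k .
\end{equation}
We write $\nu^s_t$ for the law of $X^s_t$. Dividing space by $\sigma$ gives exactly the unit-volatility model and the drift error of \cite{gdc26}.

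A \emph{drift model of size $S$} is a Boolean circuit with at most $S$ gates. It may read the signs of $t,x_1,\dots,x_d$ and their first $S$ binary digits on each side of the point, and it returns $s(t,x)$ in the same format. Circuits simulate the usual networks with polynomial overhead. Conversely, ReLU networks simulate gates and extract digits outside a set of exponentially small measure \cite{bartlett}.

\paragraph{The usual couplings.}
The \emph{independent} coupling is $\mu\otimes\nustar$. For Gaussian $\mu$, Tweedie's formula makes its drift equivalent to the score used by an SGM. A \emph{minibatch} coupling draws $m$ independent points from each marginal, matches the two batches by any rule, and returns a uniformly chosen pair. The \emph{optimal transport} and \emph{Schr\"odinger bridge} couplings minimize
\begin{equation}\label{eq:eot}
-\E_\pi\langle X_0,X_1\rangle+\alpha\,\KL(\pi\,|\,\mu\otimes\nustar)
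\end{equation}
over $\Pi(\mu,\nustar)$, with $\alpha=0$ and $\alpha=2\sigma^2$ respectively.

\section{Main Results}

\subsection{Polynomial-Size Drifts}

Convergence analyses take the following condition as a hypothesis. For us it is part of the conclusion.

\begin{assumption}[Drift approximation]\label{ass:drift}
It holds $\sum_k h\,\err_{t_k}(s,\pi)\le\varepsilon^2$, where the sum runs over the steps taken by \eqref{eq:euler}.
\end{assumption}

Let $\Aq=\{j/q: j\in\mathbb Z,\ |j|\le q\}$. Our only assumption on the data is the following.

\begin{assumption}[Efficient sampling]\label{ass:sample}
The law $\nu$ on $\Aq^d$ is the output law of a Boolean circuit fed with uniform bits. The circuit has at most $S$ gates, inputs included.
\end{assumption}

\paragraph{KL convergence with the standard prior and without early stopping.}

\begin{theorem}\label{thm:main}
Fix $q\ge1$. Let $d\ge d_0(q)$ and $e^{-\sqrt d}\le\delta\le d^{-6}$, and set $\sigma=\delta^4$ and $N=\lceil\delta^{-24}\rceil$. Under \textbf{H}\ref{ass:sample}, let
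\[
\mu=\gauss(0,\Id),\qquad \nustar=\nu*\gauss(0,\delta^2\Id).
\]
There exist a coupling $\pi\in\Pi(\mu,\nustar)$ and a drift model $s$ of size at most $C_q(Sd+d^C)$ such that
\[
\err_t(s,\pi)\le\delta^2\quad\text{for all }t\in\{0\}\cup[h,1-h],
\qquad\text{and}\qquad
\KL(\nustar\,|\,\nu^s_1)\le\delta^2 .
\]
In particular, \textbf{H}\ref{ass:drift} holds with $\varepsilon=\delta$.
\end{theorem}

When $S$ and $1/\delta$ are polynomial in $d$, so are the model size, the number of steps and $1/\sigma$. Conversely, any scheme \eqref{eq:euler} with these three properties can be simulated by a polynomial-size circuit. Thus, up to rounding and inverse-polynomial error, \emph{the laws on $\Aq^d$ generated by polynomial DFM models satisfying \textbf{H}\ref{ass:drift} are exactly the efficiently samplable ones.}

\begin{remark}\label{rem:close}
Up to an exponentially small error in total variation, $\pi$ is sampled with one call to the circuit of \textbf{H}\ref{ass:sample}. Moreover $\mathscr W_2(\pi,\mu\otimes\nustar)\lesssim\delta\sqrt d$. The coupling therefore differs from that of an SGM only at small scales.
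\end{remark}

\paragraph{Arbitrary precision with early stopping.}
The constants of Theorem~\ref{thm:main} grow quickly with $q$. An anisotropic prior makes the dependence polynomial.

\begin{theorem}\label{thm:fine}
Let $d$ exceed a universal constant, let $q\ge1$, and let $e^{-\sqrt d}\le\varepsilon\le(dq)^{-2}$ with $1/\varepsilon$ an integer. Set $\sigma=\delta=\varepsilon^4$ and $N=\delta^{-10}$. There is a nondegenerate centered Gaussian prior $\mu$, depending only on $(d,q,\varepsilon)$, with the following property.

Under \textbf{H}\ref{ass:sample}, there exist $\pi\in\Pi(\mu,\nu)$ and a drift model of size polynomial in $S$ and $d$ such that the scheme stopped at time $1-\delta$ satisfies \textbf{H}\ref{ass:drift}. Its output, rounded to $\Aq^d$, is within $\varepsilon$ of $\nu$ in total variation.
\end{theorem}

For a sampler with values in $[-1,1]^d$, round its output to $\Aq^d$ and take $\varepsilon=(dq)^{-2}$. Theorem~\ref{thm:fine} then gives a $\mathscr W_2$ error of at most $3\sqrt d/q$, at a cost polynomial in $S$, $d$ and $q$.

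\subsection{Lower Bounds}

\begin{assumption}[One-way permutations]\label{ass:owp}
There are permutations of $\{0,1\}^n$, computed by polynomial-size circuits, which polynomial-size circuits invert on a uniform input only with probability $n^{-\omega(1)}$.
\end{assumption}

Under \textbf{H}\ref{ass:owp}, the Blum--Micali--Yao generator with the Goldreich--Levin predicate gives the following for even $n$ \cite[Section 3.4]{goldreich}. A polynomial-size circuit samples a pair $(y,g)\in\{\pm1\}^n\times\{\pm1\}^n$ in which $y$ is uniform and $g$ is a function of $y$. Polynomial-size circuits distinguish $(y,g)$ from a uniform pair only with advantage $n^{-\omega(1)}$. Repeat $y$ a total of $r=n^{14}$ times, and set
\begin{equation}\label{eq:target}
a=(y,\dots,y,g),\quad d=n(r+1),\quad \delta=d^{-6},\quad
\mu=\gauss(0,\Id),\quad\nustar=\Law(a)*\gauss(0,\delta^2\Id).
\end{equation}
Theorem~\ref{thm:main} applies to this target with $q=1$.

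\paragraph{The usual couplings.}
Write $u=(1-t)/t$, and let $I_\sigma$ be the interval of times at which $1\le u^2+2\sigma^2u\le4$.

\begin{theorem}\label{thm:hard}
Assume \textbf{H}\ref{ass:owp}, fix a polynomial $p$, and let $n$ be even and large enough. Let $\sigma>0$ be arbitrary. With $\mu,\nustar$ as in \eqref{eq:target}, let $\pi\in\Pi(\mu,\nustar)$ be one of the following:
\begin{enumerate}
\item[(i)] the independent coupling, or a minibatch coupling with batch size at most $p(n)$;
\item[(ii)] the optimal transport coupling or the Schr\"odinger bridge coupling;
\item[(iii)] any coupling, provided that $\sigma\ge n^{1/4}$.
\end{enumerate}
Then every drift model $s$ of size at most $p(n)$ satisfies
\[
\err_t(s,\pi)\gtrsim\frac{n}{\sigma^2(1-t)^2}\quad\text{for all }t\in I_\sigma,
\qquad\text{and}\qquad
\int_0^1\err_t(s,\pi)\,\mathrm dt\gtrsim n .
\]
\end{theorem}

For $\sigma\le1$ the length of $I_\sigma$ is bounded below, so \textbf{H}\ref{ass:drift} forces $\varepsilon^2\gtrsim n$ on every sufficiently fine uniform grid. In particular, minimizing the transport cost can replace a tractable drift by an intractable one.

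\paragraph{Invertible flows.}
The next statement is the classical gap between generating and evaluating a distribution \cite{kearns}, applied to our target.

\begin{proposition}\label{prop:flow}
Assume \textbf{H}\ref{ass:owp}, and let $\nustar$ be as in \eqref{eq:target}. Let $\hat\nu$ be a probability density whose logarithm is computed on $[-2,2]^d$, within additive error $1$, by a circuit of size polynomial in $n$. Then $\TV(\hat\nu,\nustar)\to1$ as $n\to\infty$.
\end{proposition}

This covers deterministic FM with polynomially many Euler steps $x\mapsto x+hv(t_k,x)$, provided that $h\,\mathrm{Lip}(v)\le1/2$ and that $v$ and its Jacobian can be evaluated efficiently to any polynomial number of digits. Indeed, each step can then be inverted by fixed-point iteration \cite{behrmann}. So the Brownian noise is needed in Theorem~\ref{thm:main}, although it is small.

\section{Related works and comparison with existing literature}

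\paragraph{Convergence bounds.}
KL bounds for DFM and stochastic interpolants are proved in \cite{gcd24,liu,gdc26}. Later works study coupling-sensitive rates \cite{guan} and non-Gaussian sources \cite{zhou}. For SGMs with sufficiently accurate scores, the optimal number of score evaluations is now known to be $\sqrt d$ up to logarithms \cite{xun,chen26}. Step counts of this kind do not bound the cost of one evaluation. Theorem~\ref{thm:main} bounds the total cost. Its exponents are large, and we have not optimized them.

\paragraph{Approximation of the drift.}
For smoothness classes, approximation and estimation rates deteriorate exponentially with the ambient or intrinsic dimension \cite{oko,chakraborty}. Polynomial-size constructions are known when the density itself has a small network approximation \cite{tzen}, and when variational inference computes the denoiser \cite{mei}. Assumption \textbf{H}\ref{ass:sample} requires neither property, and the target \eqref{eq:target} has neither.

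Two relaxations would make our problem easy. Extra coordinates could keep a copy of the sampler's random seed, and exponentially small noise would let one coordinate hold the whole seed. Theorem~\ref{thm:main} uses neither relaxation.

\paragraph{Computational obstructions.}
Cryptographic obstructions to score estimation are discussed in \cite{chen23} and developed in \cite{song24,chewi}. Statistical physics predicts similar obstructions for spin systems \cite{ghio}. Closest to our question, Montanari and Vu \cite{montanari} give easily sampled laws whose diffusion drift is intractable under a conjectured computational gap. These works concern independent Gaussian noise, and the independent case of Theorem~\ref{thm:hard} is of the same kind. To our knowledge, the lower bounds for the optimal transport and Schr\"odinger bridge drifts are new, as is the fact that another coupling always removes the obstruction.

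\section{Methodology}

\paragraph{Polynomial-size drifts.}
The natural attempt is to read a seed $z$ from the digits of $X_0$, run the sampler to get $a$, and place $X_1$ near $a$. After a change of time and scale, the interpolant becomes $X_0+\tau a$ plus noise. Two difficulties arise.

First, reading the seed requires subtracting $\tau a$, and computing $a$ requires the seed. We keep the seed in a small fraction of the coordinates, called the register, and use the other coordinates to carry the register's shift. The coupling has room for this information. Let $X\sim\gauss(0,1)$, and given $X$, let $\chi$ be a random sign with mean $b\cos(\omega X)$. Then $\chi X$ is standard Gaussian for either value of $b\in\{\pm1\}$, so $b$ affects neither endpoint marginal. At intermediate times, however, the parts $\chi=1$ and $\chi=-1$ are dilated by different factors. Their cosines no longer cancel, and $b$ can be read. This is in the spirit of Falconer's sets with prescribed projections \cite{falconer}. An error-correcting code makes the reading reliable.

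Second, the seed must disappear by time $1$, and the drift must not depend on it once it can no longer be read. On the register we use the kernel of a Gaussian Schr\"odinger bridge, whose drift given $a$ does not depend on the starting point. We store the seed at a scale that the Brownian noise erases only after $a$ can be recovered by rounding. This is the irreversible step of the computation, in Landauer's sense \cite{landauer}.

\paragraph{Lower bounds.}
At times in $I_\sigma$, the interpolant reveals $y$, so the exact drift reveals $g$. An efficient drift can recover $g$ only if the coupling supplies a hint. A minibatch coupling supplies $O(\log n)$ bits, which is too few. For the minimizers of \eqref{eq:eot}, an entropy inequality limits the hint to $n$ bits, and minimizing the cost spends those bits on the repeated block $y$.

\section{Conclusion}

With a suitable coupling, the drift-approximation hypothesis of DFM can be met in polynomial size for every efficiently samplable target over a fixed alphabet. If one-way permutations exist, none of the usual couplings has this property. Three questions remain open. Can the volatility be kept constant? Can the isotropic prior handle large alphabets at polynomial cost? Can a tractable coupling be learned together with its drift on natural classes of data?

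\appendix

\section{Preliminaries}

\subsection{On the length of the seed}
The following use of pairwise independence is standard. Related arguments appear in \cite{loz}.

\begin{lemma}\label{lem:seed}
Assume \textbf{H}\ref{ass:sample} and $2^m\ge(8q+4)^d$. There is a circuit $G:\{0,1\}^m\to\Aq^d$ of size $O(Sm)$ whose output on a uniform input is within $2^{-d}$ of $\nu$ in total variation.
\end{lemma}

\begin{proof}
Compose the given circuit with a uniformly random affine map from $\mathbb F_2^m$ to its input space. The $2^m$ resulting outputs are pairwise independent, each with law $\nu$. The expected total variation distance between their empirical law and $\nu$ is therefore at most
\[
\sum_a\sqrt{\nu(a)2^{-m}}\le\sqrt{(2q+1)^d2^{-m}}\le2^{-d}.
\]
Fix an affine map that meets this bound.
\end{proof}

\subsection{On conditional expectations}

\begin{lemma}\label{lem:event}
Let $U,Y$ be random vectors and let $A$ be an event with $\PP(A^c)\le\kappa$. Put $f(Y)=\E[U\mathbf 1_A|Y]/\PP(A|Y)$, with $0/0=0$. Then
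\[
\E\big[\|\E[U|Y]-f(Y)\|^2\mathbf 1_A\big]\le4\sqrt\kappa\,\|U\|_4^2 .
\]
\end{lemma}

\begin{proof}
We have $\E[U|Y]-f(Y)=\E[U\mathbf 1_{A^c}|Y]-\PP(A^c|Y)f(Y)$. By the Jensen and Cauchy--Schwarz inequalities, the first term has second moment at most $\sqrt\kappa\|U\|_4^2$. The second term has the same bound on $A$, because $\E[\PP(A^c|Y)^4]\le\kappa$ and $\E[\|f(Y)\|^4\mathbf 1_A]\le\E\|U\|^4$.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $\sigma\le1$, $\pi'\in\Pi(\mu,\nu')$ and $\TV(\nu',\nustar)\le\kappa$. Suppose that $\mu,\nu',\nustar$ have fourth moments $\lesssim d^2$. There is $\pi\in\Pi(\mu,\nustar)$ with $\TV(\pi,\pi')\le\kappa$ such that, whenever $t<1$ and $\|s\|\le K$,
\[
\err_t(s,\pi)\lesssim\err_t(s,\pi')+\sigma^{-2}\sqrt\kappa\,\Big(K^2+\frac d{1-t}\Big).
\]
\end{lemma}

\begin{proof}
Let $(X_0,X_1')\sim\pi'$. Choose $X_1\sim\nustar$ so that $A=\{X_1=X_1'\}$ has probability at least $1-\kappa$, and let $\pi=\Law(X_0,X_1)$. Build both interpolants with the same bridge.

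The regression variable $U=(X_1-X_t)/(1-t)$ and its primed version satisfy $\|U\|_4^2\lesssim d/(1-t)$. On $A$, the interpolants agree and so do the regression variables. Lemma~\ref{lem:event} thus compares $\beta^\pi_t$ and $\beta^{\pi'}_t$ with the same function $f$ on $A$. By Cauchy--Schwarz, $A^c$ contributes $\lesssim\sqrt\kappa(K^2+\|U\|_4^2)$ to $\E\|s-\beta^\pi_t\|^2$.
\end{proof}

\subsection{On a family of stochastic interpolants}
Let $(X_0,V)$ be any pair of random vectors with finite fourth moments, and let $W$ be an independent Brownian motion. For $\rho\in[0,1)$, set
\begin{equation}\label{eq:family}
c_t=1-t+\rho t,\qquad \tau=t/c_t,\qquad
Y_\tau=X_0+\tau V+\sqrt2\,\sigma W_\tau,\qquad X'_t=c_tY_\tau .
\end{equation}
Thus $X'_1=V+\rho X_0+\sqrt2\sigma\rho W_{1/\rho}$, which we read as $V$ when $\rho=0$. Let $\pi'=\Law(X_0,X_1')$.

Our couplings are not smooth, so we prove the discretization bound that we need. As in \cite{reeves}, we compare one-step kernels directly.

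\begin{lemma}\label{lem:family}
The process $X'$ is the stochastic interpolant of $\pi'$, and
\begin{equation}\label{eq:drift}
\beta^{\pi'}_t(X'_t)=\E[U_t\,|\,X'_t],\qquad U_t=\frac{V-(1-\rho)X'_t}{c_t}.
\end{equation}
Moreover, if $T$ is a grid time with $c_T\ge2h$, then
\begin{equation}\label{eq:disc}
\KL(\Law(X'_T)\,|\,\nu^s_T)\le\frac14\sum_{t_k<T}h\,\err_{t_k}(s,\pi')
+Ch\Big(\frac d{c_T^2}+\frac{\E\|V\|^4}{c_T^4\sigma^4}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $X'_t-(1-t)X_0-tX'_1=\sqrt2\sigma(c_tW_{t/c_t}-t\rho W_{1/\rho})$. The Gaussian process in parentheses has covariance $t(1-t')\Id$ for $t\le t'$, and it is uncorrelated with $\rho W_{1/\rho}$. It is therefore a Brownian bridge independent of $(X_0,X'_1)$.

For $t<t'$ we have $t'/c_{t'}-t/c_t=(t'-t)/(c_tc_{t'})$. Hence
\begin{equation}\label{eq:step}
X'_{t'}=X'_t+(t'-t)U_t+\sigma\sqrt{2(t'-t)c_{t'}/c_t}\;Z,
\end{equation}
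with $Z$ independent of $(X'_t,V)$. Taking $t'=1$ proves \eqref{eq:drift}.

We next show that every centered $\Xi$ independent of $Z$ satisfies
\begin{equation}\label{eq:fourth}
\KL(\Law(\Xi+Z)\,|\,\Law(Z))\le\tfrac14\E\|\Xi\|^4 .
\end{equation}
Let $\Sigma_v$ be the conditional covariance of $\Xi$ given $\sqrt v\,\Xi+Z$, and let $m(v)=\E\operatorname{tr}\Sigma_v$. We use the identities $I(\Xi;\Xi+Z)=\frac12\int_0^1m(v)\,\mathrm dv$ and $m'(v)=-\E\operatorname{tr}(\Sigma_v^2)$ \cite{guo,elalaoui}. The left side of \eqref{eq:fourth} equals $\frac12\E\|\Xi\|^2-I(\Xi;\Xi+Z)=\frac12\int_0^1(m(0)-m(v))\,\mathrm dv$. Since $-m'\le\E\|\Xi\|^4$, this proves \eqref{eq:fourth}.

Now take $t'=t+h\le T$ in \eqref{eq:step} and condition on $X'_t$. Put $\theta=c_{t+h}/c_t\in[1-h/c_T,1]$. Subtract $X'_t+h\beta^{\pi'}_t(X_t')$ and divide by $\sigma\sqrt{2h}$. The true transition then has the law of $\sqrt\theta(\Xi+Z)$ and the Euler transition has law $\gauss(e,\Id)$, where
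\[
\Xi=\frac{\sqrt h\,(V-\E[V|X'_t])}{c_t\sigma\sqrt{2\theta}},\qquad
e=\frac{\sqrt h\,(s-\beta^{\pi'}_t)}{\sigma\sqrt2}.
\]
The divergence between these laws is
\[
\KL(\Law(\Xi+Z)|\Law(Z))-\frac d2\log\theta-\frac{1-\theta}2\E\|\Xi+Z\|^2+\frac{\|e\|^2}2
\le\frac{\E\|\Xi\|^4}4+\frac{d(1-\theta)^2}2+\frac{\|e\|^2}2 .
\]
By the chain rule and data processing, the divergence between the time marginals grows in one step by at most the expectation of this quantity. Summing over the steps gives \eqref{eq:disc}.
\end{proof}

\section{Polynomial-Size Drifts}

In this appendix $d$ is large. A quantity is \emph{negligible} if it is at most $e^{-cd}$ for a constant $c>0$, which may depend on $q$ in the proof of Theorem~\ref{thm:main}. Since $\log(1/\delta)\lesssim\sqrt d$, a negligible quantity remains negligible after multiplication by a fixed power of $1/\delta$.

\subsection{Standard prior without early stopping}

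\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the coupling.}
Define $\rho\in[\delta/2,\delta]$ by $\rho^2+2\rho\sigma^2=\delta^2$. Set
\[
\eta=\frac\sigma{\sqrt{d\delta}},\qquad
\Omega_1=\frac1{\rho\sigma},\qquad
\Omega_2=\frac1{2\sigma\sqrt d},\qquad
\mathsf T_j=\Big[\frac1{\rho\Omega_j},\frac1{(2\sigma\Omega_j)^2}\Big].
\]
Then $\mathsf T_1=[\sigma,\rho^2/4]$ and $\mathsf T_2=[2\sigma\sqrt d/\rho,d]$. These intervals cover $[\sigma,d]$, since $8\sigma\sqrt d\le\rho^3$.

We use binary codes of constant rate, with polynomial-size encoders and decoders, that correct any $\gamma$ fraction of errors for a universal $\gamma>0$ \cite{spielman}. Fix $L_0$ with $e^{-L_0/1250}\le\gamma/4$. Fix $L=L(q)$ such that a $\mathrm{Bin}(L,1/(7q))$ variable is at least $L_0$ with probability at least $1-\gamma/8$.

Choose a set $\reg$ of $\lfloor c_0d\rfloor$ coordinates, the \emph{register}. Let $\mathrm{Enc}:\Aq^{\reg}\to\{\pm1\}^\ell$ be such a code, with $|\reg|\le\ell\le C_q|\reg|$. Outside $\reg$, choose two disjoint \emph{banks}, each made of $\ell$ groups of $L$ coordinates. This is possible when $c_0=c_0(q)$ is small enough. Each coordinate $i$ of bank $j$ has a frequency $\omega_i\in[\Omega_j,2\Omega_j]$, to be fixed in Step 3.

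Let $M$ be the least power of two with $M^{|\reg|}\ge(8q+4)^d$, so that $M\le C_q$. Let $G$ be the circuit of Lemma~\ref{lem:seed} on $\{0,\dots,M-1\}^{\reg}$, and put $\dig(x)=\lfloor Mx/\eta\rfloor\bmod M$. For $X_0\sim\mu$, define
\[
z=(\dig(X_{0,i}))_{i\in\reg},\qquad a=G(z).
\]
If $i$ belongs to the $l$-th group of either bank, let $b_i$ be the $l$-th symbol of $\mathrm{Enc}(a_{\reg})$. Given $X_0$, draw independent signs $\chi_i$ with
\[
\PP(\chi_i=\pm1\,|\,X_0)=\frac{1\pm b_i\cos(\omega_iX_{0,i})}2 .
\]
Outside the banks, set $\chi_i=1$. We use the process \eqref{eq:family} with
\begin{equation}\label{eq:V}
V_i=a_i-\rho(1-\chi_i)X_{0,i}.
\end{equation}
Writing $\lambda_+=1$ and $\lambda_-=1-2\rho\tau$, we have
\begin{equation}\label{eq:Y}
Y_{\tau,i}=\tau a_i+\lambda_{\chi_i}X_{0,i}+\sqrt2\,\sigma W_{\tau,i}.
\end{equation}
Given the register coordinates of $(X_0,W)$, the triples $(X_{0,i},\chi_i,W_{\cdot,i})$ with $i\notin\reg$ are independent, and their laws depend only on $a$.

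\medskip\noindent\textbf{Step 2: the terminal law.}
We have $X'_1=a+\xi$, where $\xi_i=\rho\chi_iX_{0,i}+\sqrt2\sigma\rho W_{1/\rho,i}$. In a bank, the conditional density of $\chi_iX_{0,i}$ given the register is
\[
\varphi_1(x)\frac{1+b_i\cos(\omega_ix)}2+\varphi_1(-x)\frac{1-b_i\cos(-\omega_ix)}2=\varphi_1(x).
\]
So the $\xi_i$ with $i\notin\reg$ are independent $\gauss(0,\delta^2)$ variables, independent of the register.

The pairs $(z_i,\xi_i)$ with $i\in\reg$ are independent, and $\xi_i\sim\gauss(0,\delta^2)$. Given $\xi_i$, the variable $X_{0,i}$ is Gaussian with variance $2\rho\sigma^2/\delta^2\ge d\eta^2$. By its Fourier series, the conditional density of $X_{0,i}/\eta$ modulo $1$ differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2j^2d}$. Hence the law of $(z,\xi)$ is within negligible total variation distance of the product of the uniform law and $\gauss(0,\delta^2\Id)$. With Lemma~\ref{lem:seed}, this shows that
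\begin{equation}\label{eq:terminal}
\TV(\nu',\nustar)\ \text{is negligible},\qquad\text{where }\nu'=\Law(X'_1).
\end{equation}

\medskip\noindent\textbf{Step 3: reading the banks.}
We show that, for every $\tau\in[\sigma,d]$, a polynomial-size circuit recovers $a_{\reg}$ from $Y_\tau$ with negligible failure probability.

Let $\tau\in\mathsf T_j$, and let $i$ be in bank $j$. Put $\psi(v)=e^{-v^2/2}$. From \eqref{eq:Y},
\[
\E[\cos(\omega_iY_{\tau,i})\,|\,a]
=\cos(\omega_i\tau a_i)\,e^{-\sigma^2\omega_i^2\tau}
\sum_{\chi=\pm1}\Big\{\frac{\psi(\omega_i\lambda_\chi)}2
+\frac{\chi b_i}4\big[\psi(\omega_i\lambda_\chi-\omega_i)+\psi(\omega_i\lambda_\chi+\omega_i)\big]\Big\}.
\]
Since $\lambda_-\ge1/2$, the sum equals $\frac{b_i}4(1-\psi(2\rho\tau\omega_i))$ up to a negligible error. The definition of $\mathsf T_j$ gives $\rho\tau\omega_i\ge1$ and $\sigma^2\omega_i^2\tau\le1$.

Let $\Delta_i(\tau)=\operatorname{dist}(\omega_i\tau,2\pi q\mathbb Z)$. If $\Delta_i(\tau)\le1$, then $\cos(\omega_i\tau a_i)\ge\cos1$ for every $a_i\in\Aq$. As $(\cos1)e^{-1}(1-e^{-2})/4>0.042$, we obtain
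\begin{equation}\label{eq:bias}
\Delta_i(\tau)\le1\quad\Longrightarrow\quad b_i\,\E[\cos(\omega_iY_{\tau,i})\,|\,a]\ge1/25 .
\end{equation}

Draw the frequencies independently and uniformly from their intervals. For fixed $\tau\in\mathsf T_j$, the product $\omega_i\tau$ is uniform on an interval of length at least $1/\rho$. Thus $\PP(\Delta_i(\tau)\le1/2)\ge1/(7q)$. By Hoeffding's inequality, outside a negligible event, all but $\gamma\ell/4$ groups of bank $j$ contain $L_0$ coordinates with $\Delta_i(\tau)\le1/2$.

Take a union bound over a net of $\mathsf T_j$ with mesh $1/(8\Omega_j)$, which has at most $\delta^{-6}$ points. Since $\Delta_i$ is $2\Omega_j$-Lipschitz, we can fix frequencies with the following property. For both banks and every $\tau\in\mathsf T_j$, all but $\gamma\ell/4$ groups of bank $j$ contain $L_0$ coordinates with $\Delta_i(\tau)\le3/4$.

In each group, the circuit sums $\cos(\omega_iY_{\tau,i})$ over the coordinates for which a numerical approximation of $\Delta_i(\tau)$ is at most $7/8$. It takes the sign of this sum as its guess for the group's symbol. Given $a$, the guesses are independent. Apart from the $\gamma\ell/4$ exceptional groups, each guess is wrong with probability at most $e^{-L_0/1250}\le\gamma/4$, by \eqref{eq:bias} and Hoeffding's inequality. So fewer than $\gamma\ell$ guesses are wrong outside a negligible event, and decoding returns $a_{\reg}$.

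\medskip\noindent\textbf{Step 4: the conditional drift.}
By \eqref{eq:drift}, we need to approximate $\E[V|Y_\tau]$. For $\tau>0$, $l\in\{0,1\}$ and a bank coordinate $i$, define
\[
F^l_{i,\chi}(v)=\int x^l\varphi_1(x)\,\frac{1+\chi b_i\cos(\omega_ix)}2\,\varphi_{2\sigma^2\tau}(v-\lambda_\chi x)\,\mathrm dx,
\qquad f_i=F^0_{i,+}+F^0_{i,-}.
\]
The conditional independence in Step 1 gives $\E[V|Y_\tau,z]=\E[V|Y_\tau,a]=m^a(Y_\tau)$, where
\[
m^a_i(y)=a_i-2\rho\,\frac{F^1_{i,-}}{f_i}(y_i-\tau a_i)\quad\text{in the banks},
\qquad m^a_i(y)=a_i\quad\text{elsewhere}.
\]
For $i\in\reg$, put $f_i(v)=\int\mathbf 1\{\dig(x)=z_i\}\varphi_1(x)\varphi_{2\sigma^2\tau}(v-x)\,\mathrm dx$. For the remaining coordinates, put $f_i=\varphi_{1+2\sigma^2\tau}$. The joint density of $(z,Y_\tau)$ is then $p_z(y)=\prod_if_i(y_i-\tau G(z)_i)$, where each $f_i$ is the one associated with the seed $z$.

\emph{Late times, $d<\tau\le1/\rho$.} Here $|\lambda_\pm|\le1$. By \eqref{eq:Y}, rounding $Y_\tau/\tau$ to $\Aq^d$ gives a vector $\hat a$ for which the event $A=\{\hat a=a\}$ has negligible complement. The conditional mean of $V$ given $Y_\tau$ and $A$ is $m^{\hat a}(Y_\tau)$. The seed is not needed.

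\emph{Early times, $0<\tau\le d$.} Let $\hat a_{\reg}=0$ if $\tau<\sigma$, and let $\hat a_{\reg}$ be the output of Step 3 otherwise. Put $\hat x_i=Y_{\tau,i}-\tau\hat a_i$ for $i\in\reg$, and $w=2\sigma d$. Outside a negligible event,
\[
|\hat x_i-X_{0,i}|\le\sigma+\sqrt2\,\sigma d<w\qquad\text{for all }i\in\reg.
\]
As candidates for $z_i$, take the values of $\dig$ on $[\hat x_i-w,\hat x_i+w]$. There are at most two, since $2w<\eta/M$. On the event above, there are two only if $X_{0,i}$ is within $2w$ of $(\eta/M)\mathbb Z$. These last events are independent, and their probabilities sum to at most
\[
CdMw/\eta\le C_q\,d^{5/2}\sqrt\delta\le\delta^{1/13}.
\]
The probability that at least $J=400$ of them occur is therefore at most $\delta^{J/13}$.

If at most $J$ coordinates have two candidates, let $\mathcal L(Y_\tau)$ be the list of all candidate seeds. Otherwise let it be empty. The list has at most $2^J$ elements, and the event $A=\{z\in\mathcal L(Y_\tau)\}$ satisfies $\PP(A^c)\le\delta^{30}$. By Bayes' formula, the conditional mean of $V$ given $Y_\tau=y$ and $A$ is
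\begin{equation}\label{eq:bayes}
\frac{\sum_{z'\in\mathcal L(y)}p_{z'}(y)\,m^{G(z')}(y)}{\sum_{z'\in\mathcal L(y)}p_{z'}(y)} .
\end{equation}

\emph{Time zero.} The seed is read directly from $X_0$. Then $\E[V|X_0]$ is given by \eqref{eq:V}, with each $\chi_i$ replaced by its conditional mean.

\medskip\noindent\textbf{Step 5: the drift model.}
The model evaluates the conditional mean of Step 4 and substitutes it for $V$ in $U_t$. It then projects the result onto the ball of radius $K=\delta^{-2}$. If the list is empty, it returns $0$.

We check that polynomial precision suffices. For $t\ge h$ we have $\tau\ge h$. Outside a negligible event, $Y_\tau$ lies in the cube $[-\delta^{-2},\delta^{-2}]^d$. On this cube, the functions $f_i$ and $F^1_{i,-}$ are bounded by $\delta^{-C}$, and so are their first derivatives in all real arguments and parameters.

The bank integrals are Gaussian integrals with elementary closed forms. A register integral is needed only for $\tau\le d$. It is a sum of Gaussian integrals over intervals with spacing $\eta\ge\sigma\sqrt{2\tau}$, and the $d^2$ nearest intervals give accuracy $2^{-d^3}$. So circuits of size $d^C$ compute all these functions within $2^{-d^3}$.

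The cube has volume $e^{O(d^{3/2})}$, and there are at most $e^{C_qd}$ seeds. On $A$, the denominators used in Step 4 therefore exceed $2^{-d^2}$ outside a negligible event. In \eqref{eq:bayes}, we compute $p_{z'}m^{G(z')}_i$ by cancelling the factor $f_i$, so no other division is needed. At time zero, rounding changes the seed only with negligible probability. The numerical error is thus negligible.

The model contains at most $2^J+1$ copies of $G$, so its size is at most $C_q(Sd+d^C)$.

Gaussian tails give $\|U_t\|_4\le K$ and show that $\E(\|U_t\|-K)_+^2$ is negligible. By Jensen's inequality, projecting $\beta^{\pi'}_t$ onto the ball changes it negligibly in $L^2$. We apply Lemma~\ref{lem:event} on $A$, use that the projection is $1$-Lipschitz, and apply Cauchy--Schwarz on $A^c$. This gives
\begin{equation}\label{eq:errprime}
\err_t(s,\pi')\lesssim\sigma^{-2}\delta^{15}K^2=\delta^3,\qquad t\in\{0\}\cup[h,1).
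\end{equation}

\medskip\noindent\textbf{Step 6: conclusion.}
Lemma~\ref{lem:repair}, together with \eqref{eq:terminal} and \eqref{eq:errprime}, gives $\pi\in\Pi(\mu,\nustar)$ with $\err_t(s,\pi)\le\delta^2$ on $\{0\}\cup[h,1-h]$.

Since $c_1=\rho$ and $\E\|V\|^4\lesssim d^2$, the bound \eqref{eq:disc} yields
\[
\KL(\nu'|\nu^s_1)\lesssim\delta^3+hd^2\delta^{-20}\lesssim\delta^3 .
\]
Moreover,
\[
\KL(\nustar|\nu^s_1)=\KL(\nu'|\nu^s_1)-\KL(\nu'|\nustar)+\int(\nustar-\nu')\log\frac{\nustar}{\nu^s_1}.
\]
Both $\nustar$ and $\nu^s_1$ are convolutions of a law with second moment at most $\delta^{-5}$ and an isotropic Gaussian with variance in $[\delta^{33},1]$. By Jensen's inequality, their log-densities are bounded in absolute value by $\delta^{-C}(1+\|x\|^2)$. The last integral is therefore negligible, by \eqref{eq:terminal} and Cauchy--Schwarz. Hence $\KL(\nustar|\nu^s_1)\le\delta^2$.
\end{proof}

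\begin{proof}[Proof of Remark~\ref{rem:close}]
Sampling $\pi'$ takes one call to $G$, and $\TV(\pi,\pi')$ is negligible. Let $\tilde X_i=\xi_i/\delta$ on $\reg$ and $\tilde X_i=X_{0,i}$ elsewhere. By Step 2, the law of $(\tilde X,a)$ is within negligible total variation distance of $\mu\otimes\nu$. Their fourth moments are $\lesssim d^2$, so their $\mathscr W_2$ distance is negligible too. Finally, $\E\|\tilde X-X_0\|^2\le2d\sigma^2/\delta$ and $\E\|X'_1-a\|^2=d\delta^2$. The triangle inequality concludes the proof.
\end{proof}

\subsection{Arbitrary precision with early stopping}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
Let $(e_i)$ be the standard basis of $\R^d$. For $j\le\lfloor d/2\rfloor$, let $v_j$ be the unit vector in the direction $e_{2j-1}+(2q+1)e_{2j}$. Define $\mu$ as the law of
\[
X_0=\sum_j\zeta_jv_j+\sigma^2Z,
\]
where the $\zeta_j$ are independent standard Gaussians.

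Let $M$ be the least power of two with $M\ge(8q+4)^3$. The seed $z_j=\lfloor M\Phi(\zeta_j)\rfloor$ is uniform, and $M^{\lfloor d/2\rfloor}\ge(8q+4)^d$. Take $G$ from Lemma~\ref{lem:seed}, and use \eqref{eq:family} with $\rho=0$ and $V=a=G(z)$. Recall that $\sigma\le(dq)^{-8}$. We construct an estimate $\hat a\in\Aq^d$ from $Y_\tau$.

Suppose that $\tau\ge\sigma^{3/2}$. The linear form $(2q+1)x_{2j-1}-x_{2j}$ vanishes on every $v_{j'}$. It maps $\Aq^2$ injectively into $q^{-1}\mathbb Z$. Its values at $Y_\tau/\tau$ and at $a$ differ by a Gaussian with standard deviation $\lesssim q\sigma^{1/4}\le1/(qd^2)$. Rounding thus recovers each pair $(a_{2j-1},a_{2j})$. If $d$ is odd, the last coordinate is rounded directly. The failure probability is negligible.

Suppose that $\tau<\sigma^{3/2}$. Outside a negligible event, $|\langle Y_\tau,v_j\rangle-\zeta_j|\lesssim\sigma^{3/2}$ for all $j$. Read the seed from these inner products and apply $G$. Each digit has $M-1$ boundary points, so $\PP(\hat a\ne a)\lesssim dM\sigma^{3/2}$.

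Let $s(t,x)$ be $(\hat a-x)/(1-t)$, projected onto the ball of radius $\delta^{-2}$. This model has size polynomial in $S$ and $d$. We have $\E\|\hat a-\E[a|Y_\tau]\|^2\le4d\,\PP(\hat a\ne a)$. Therefore
\[
\sum_{t_k<1-\delta}h\,\err_{t_k}(s,\pi')\lesssim(\sigma^{3/2}+h)\,\frac{d^2M\sigma^{3/2}}{\sigma^2}\lesssim d^2q^3\sigma\le\delta^{5/8}.
\]
By Lemmas~\ref{lem:seed} and~\ref{lem:repair}, some $\pi\in\Pi(\mu,\nu)$ satisfies \textbf{H}\ref{ass:drift} with $\varepsilon^2=\delta^{1/2}$.

By \eqref{eq:disc}, $\KL(\Law(X'_{1-\delta})|\nu^s_{1-\delta})\lesssim\delta^{5/8}+d^2\delta^2$. Rounding $X'_{1-\delta}$ returns $a$ outside a negligible event. By Pinsker's inequality, the rounded output is within $C\delta^{5/16}\le\varepsilon$ of $\nu$ in total variation.
\end{proof}

\section{Lower Bounds}

\subsection{The usual couplings}

We write $\Ent$ for differential entropy.

\begin{lemma}\label{lem:entropy}
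For the optimal transport and Schr\"odinger bridge couplings of the laws in \eqref{eq:target}, and for all $t\in(0,1)$,
\[
\Ent\big(X_t/(1-t)\big)\ge\Ent(X_0).
\]
\end{lemma}

\begin{proof}
For optimal transport, Brenier's theorem gives $X_1=\nabla\phi(X_0)$ with $\phi$ convex. Let $X^\dagger=X_0+\frac t{1-t}X_1$. Then $X_0=\Psi(X^\dagger)$, where $\Psi$ is a proximal map and so is $1$-Lipschitz. By the area formula, $X^\dagger$ has a density bounded by $\mu\circ\Psi$. Hence $\Ent(X^\dagger)\ge\Ent(X_0)$. Adding the independent bridge noise cannot decrease entropy.

The Schr\"odinger bridge coupling has density $f_0(x_0)H_1(x_0,x_1)f_1(x_1)$ for some positive functions $f_0,f_1$ \cite{leonard}. Here $H_t$ is the heat kernel with variance $2\sigma^2t$. Let
\[
B(x|x_0,x_1)=\frac{H_t(x_0,x)H_{1-t}(x,x_1)}{H_1(x_0,x_1)}
\]
be the bridge density. Let $\Gamma_x$ be the probability measure proportional to $H_{1-t}(x,x_1)f_1(x_1)\,\mathrm dx_1$. The density $\mathrm K(x|x_0)$ of $X_t$ given $X_0=x_0$ satisfies
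\[
\mathrm K(x|x_0)=\Big(\int\frac{\Gamma_x(\mathrm dx_1)}{B(x|x_0,x_1)}\Big)^{-1}\le\int B(x|x_0,x_1)\,\Gamma_x(\mathrm dx_1).
\]
The density $B$ is Gaussian with mean $(1-t)x_0+tx_1$, and $\Gamma_x$ does not depend on $x_0$. Thus $\int\mathrm K(x|x_0)\,\mathrm dx_0\le(1-t)^{-d}$. Writing $p_t$ for the density of $X_t$, Jensen's inequality gives
\[
\Ent(X_0)-\Ent(X_t)=\E\log\frac{p_t(X_t)}{\mu(X_0)}
\le\log\iint\mathrm K(x|x_0)p_t(x)\,\mathrm dx_0\,\mathrm dx\le-d\log(1-t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Split $x\in\R^d$ into $r+1$ blocks of length $n$. Let $\bar x$ be $r^{-1/2}$ times the sum of the first $r$ blocks, and let $x''$ be the last block. Write $X_1=a+\xi$, where $a$ is drawn from its conditional law given $X_1$, independently of $X_0$. Fix $t\in I_\sigma$, and put
\[
Y=X_t/t=a+\xi+uX_0+vZ,\qquad v=\sigma\sqrt{2u},\qquad1\le u^2+v^2\le4 .
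\]
Let $P$ be the law of $(a,Y)$. Set $D=\E[X_1|X_t]$ and $\hat D=X_t+(1-t)s(t,X_t)$, so that
\begin{equation}\label{eq:denoiser}
\err_t(s,\pi)=\frac{\E\|\hat D-D\|^2}{\sigma^2(1-t)^2}.
\end{equation}
All estimates below are uniform in $\sigma$, $t$, $\pi$ and $s$.

\medskip\noindent\textbf{Step 1: the exact drift recovers $g$.}
We have $\E\|\bar Y-\sqrt r\,y\|^2\le15n$, so $\PP(\sign\bar Y\ne y)\le15n/r$. Since $g$ is a function of $y$, some function of $Y$ estimates $X''_1$ with mean square error $o(1)$. The conditional mean does at least as well. Hence $\E\|D''-g\|^2=o(1)$.

\medskip\noindent\textbf{Step 2: reference laws.}
Let $\hat g$ be the sign vector of a numerical approximation of $\hat D''$ that is accurate to $1/4$ in each coordinate. Let $E$ be the event that $\hat g$ and $g$ differ in at most $n/100$ places.

Given $y$, let $X^y$ have law $\mu$ conditioned on $\sign\bar x=y$. For $u',v'\in[0,3]$ with $u'^2+v'^2\ge1/4$, let $Q_{u',v'}$ be the law of
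\[
(a,\;a+u'X^y+v'Z).
\]
Given $(y,g)$, a polynomial-size circuit can sample the digits read by $s$ under this law, with exponentially small error, and test $E$.

Suppose that $g$ is replaced by an independent uniform vector. Given the observation, its coordinates are then independent, and the best guess for each is the sign of the corresponding observed coordinate. These guesses are wrong independently, each with probability at least $\Phi(-2)>1/50$. Any other rule makes stochastically more errors, so $E$ has exponentially small probability. Indistinguishability now gives
\[
Q_{u',v'}(E)=n^{-\omega(1)} .
\]
For any laws $P'$ and $Q$, data processing gives $P'(E)\log(1/Q(E))\le\KL(P'|Q)+\log2$. To prove $P(E)=o(1)$, it therefore suffices to find $P',u',v'$ such that
\begin{equation}\label{eq:goal}
\TV(P,P')=o(1),\qquad\KL(P'|Q_{u',v'})=O(\log n).
\end{equation}

\medskip\noindent\textbf{Step 3: cases (i) and (iii).}
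A minibatch coupling with batch size $m$ satisfies $\pi\le m\,\mu\otimes\nustar$, as one sees by summing over all $m^2$ possible pairs. So in case (i), $\KL(P|Q_{0,v'})\le\log p(n)$ with $v'^2=u^2+v^2+\delta^2$.

In case (iii), we have $u\le2/\sqrt n$ and $v^2\ge1/2$. Apply Talagrand's inequality $\mathscr W_2^2(\cdot,\mu)\le2\KL(\cdot|\mu)$ \cite{talagrand} conditionally on $a$. This gives $X^\circ\sim\mu$, independent of $a$, with $\E\|X_0-X^\circ\|^2\le2I(X_0;a)\le2n\log2$. By joint convexity of $\KL$,
\[
\KL\big(P\,|\,Q_{0,\sqrt{u^2+v^2}}\big)\le\frac{\E\|\xi+u(X_0-X^\circ)\|^2}{2v^2}\lesssim1 .
\]

\medskip\noindent\textbf{Step 4: case (ii).}
By case (iii), we may assume $\sigma^2\le\sqrt n$. Consider the competing coupling in which $y=\sign\bar X_0$ and $\xi$ is independent of $X_0$. Its divergence from $\mu\otimes\nustar$ is at most $n\log2$, and it has $\E\langle X_0,X_1\rangle=\sqrt r\sum_j\E|\bar X_{0,j}|$. Under $\pi$, we have $\E\langle X_0,X_1\rangle\le\sqrt r\,\E\langle\bar X_0,y\rangle+n+d\delta$. Optimality in \eqref{eq:eot} therefore gives
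\[
\E\sum_j\big(|\bar X_{0,j}|-y_j\bar X_{0,j}\big)\le4n^{3/2}/\sqrt r .
\]
Each $\bar X_{0,j}$ is standard Gaussian, so $\PP(|\bar X_{0,j}|\le n^{-3})\le n^{-3}$. With Markov's inequality, this yields
\begin{equation}\label{eq:signs}
\PP\Big(\min_jy_j\bar X_{0,j}\le n^{-3}\Big)\le3n^{-2}.
\end{equation}

Suppose first that $\sigma\ge d^{-3}$. Then $v\gtrsim d^{-3}$, so removing $\xi$ from $Y$ changes $P$ by $\lesssim\delta\sqrt d/v=o(1)$ in total variation. By \eqref{eq:signs}, the law of $(a,X_0)$ is within $o(1)$ of that of $(a,X^y)$. Hence $\TV(P,Q_{u,v})=o(1)$, which gives \eqref{eq:goal}.

Suppose now that $\sigma<d^{-3}$, so that $u\in[1/2,2]$. Put $\tilde X=(Y-a)/u$. Then $\E\|\tilde X-X_0\|^2\lesssim d^{-5}$, and so $\E\|\tilde X\|^2\le d+o(1)$. Since $Y/u=X_t/(1-t)$ and $a$ takes $2^n$ values, Lemma~\ref{lem:entropy} gives
\[
\Ent(\tilde X\,|\,a)=\Ent(Y/u)-I(a;Y)\ge\Ent(X_0)-n\log2 .
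\]
Let $R$ be the law of $(a,a+uZ)$. The last two bounds show that $\KL(P|R)\le n\log2+o(1)$.

Let $F$ be the event $\sign(\bar Y-\bar a)=y$. Then $R(F)=2^{-n}$ and $R(\cdot|F)=Q_{u,0}$. By \eqref{eq:signs} and Markov's inequality, $P(F)\ge1-4n^{-2}$. The chain rule gives
\[
\KL(P|R)\ge P(F)\,\KL\big(P(\cdot|F)\,|\,Q_{u,0}\big)+P(F)\,n\log2-\log2 .
\]
Thus $\KL(P(\cdot|F)|Q_{u,0})\lesssim1$, and \eqref{eq:goal} holds with $P'=P(\cdot|F)$.

\medskip\noindent\textbf{Step 5: conclusion.}
In every case $P(E)=o(1)$. Each wrong sign contributes at least $9/16$ to $\|\hat D''-g\|^2$, so $\E\|\hat D''-g\|^2\gtrsim n$. Step 1 and \eqref{eq:denoiser} give the first claim.

Let $u_-<u_+$ be the values of $u$ at the endpoints of $I_\sigma$. Then $u_+\ge2u_-$ and $2\sigma^2u_-\le1$. Therefore
\[
\int_{I_\sigma}\frac{\mathrm dt}{\sigma^2(1-t)^2}=\frac1{\sigma^2}\Big(\frac1{u_-}-\frac1{u_+}\Big)\ge1,
\]
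which gives the second claim.
\end{proof}

\subsection{Invertible flows}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Let $\nu^\circ$ be the density obtained from \eqref{eq:target} when $g$ is uniform and independent of $y$. It is an explicit product of $2n$ factors. So a polynomial-size test on $[-2,2]^d$ accepts whenever $\hat\nu\ge e^52^{n/2}\nu^\circ$, and accepts only when $\hat\nu\ge2^{n/2}\nu^\circ$. By Markov's inequality, it accepts a sample of $\nu^\circ$ with probability at most $2^{-n/2}$. By indistinguishability, it accepts a sample of $\nustar$ with probability $o(1)$.

Let $F$ be the set of points of $[-2,2]^d$ whose sign vector lies in the support of $a$. Then $\nustar(F)=1-o(1)$ and $\nu^\circ(F)\le2^{1-n}$. Hence
\[
1-\TV(\hat\nu,\nustar)=\int\min(\hat\nu,\nustar)\le o(1)+e^52^{n/2}\nu^\circ(F)=o(1).\qedhere
\]
\end{proof}

\renewcommand{\refname}{Additional reference}
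\end{document}
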